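\documentclass[10pt, conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Coding versus Retransmission with Delayed Feedback in Unicast Erasure Networks: A Worst-Case Square-Root Law, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a unicast session on a network of independent memoryless erasure links. Every node learns of all erasures after $d$ slots, and headers and shared randomness are free. We ask how far uncoded retransmission can fall behind network coding. Suppose that some code carries rate $\lambda$ with average delay $D$. We prove that, for every integer $1\le a\le D$, retransmission carries rate $\Omega(\lambda/a)$ with average delay $O(D(d/a+a\log 2D))$. The constants do not depend on the network. We also construct networks on which every retransmission protocol of rate $\lambda/a$ has delay $\Omega(dD/a)$, for all $a$ up to a small constant times $D$. Hence, for $d\le D^2$, the worst-case factor that retransmission must concede in both rate and delay lies between $\Omega(\sqrt d)$ and $O(\sqrt{d\log 2D}+\log 2D)$.
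\end{abstract}

\section{Introduction}
Consider a stream of packets that must cross a lossy network from one sender to one receiver. The nodes may mix packets by coding, or they may only store, copy and resend them. With feedback, both methods reach the min-cut rate, so the choice between them turns on delay.

For a single link with immediate feedback, retransmission is the best choice. Shrader and Ephremides \cite{SE} and Ravanbakhsh, Barbero and Ytrehus \cite{RBY} studied the queueing delay that random linear coding adds in this case. The second paper ends by suggesting that the comparison may be reversed when feedback is late, because coding can save round trips. We determine how large this saving can be when the link is replaced by an arbitrary network.

\subsection{Contributions of this work}
Our links are independent memoryless erasure channels. All nodes learn all outcomes with delay $d$, and control information is free. Suppose that a coding protocol carries rate $\lambda$ with average delay at most $D$. Below, $C$ and $c$ are absolute positive constants.

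Theorem~\ref{thm:upper} shows that on every network, and for every integer $1\le a\le D$, retransmission carries rate $\lambda/(Ca)$ with average delay at most
\[
CD\,(d/a+a\log 2D).
\]
The code in this comparison may be nonlinear and may know all erasures in advance. The retransmission protocol knows the network, and we do not limit its computation.

Theorem~\ref{thm:lower} gives a network on which every retransmission protocol of rate $\lambda/a$ has delay at least $cdD/a$, for $1\le a\le cD$.

For $d\le D^2$, the worst-case advantage of coding is therefore $\sqrt d$, up to factors logarithmic in $D$. For $C\le a\le\min\{cD,\sqrt{d/\log 2D}\}$, the worst-case delay of retransmission at rate $\lambda/a$ is $\Theta(dD/a)$, with no logarithmic gap.

\subsection{Related work}
Random linear network coding attains the capacity of erasure networks without link feedback \cite{Lun}. Smith and Hassibi \cite{SH} showed, in a continuous-time wireless model, that feedback lets uncoded forwarding attain capacity too.

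The closest work on delay is by Dikaliotis, Dimakis, Ho and Effros \cite{DDHE1,DDHE2}. They fix the network and let the file size grow. With immediate feedback, retransmission matches coding on a line, while on other networks coding has an unbounded additive advantage over routing with one copy of each packet. Coding schemes for delayed feedback are designed and analyzed in \cite{GLA,CTBM}. Coding gaps in lossless networks are studied in \cite{WC,HWZ}. We know of no published result that determines the dependence of the gap on $d$ over all erasure networks.

Our proofs borrow several ideas. Link prices are used to decouple packets in \cite{SK}. Our thresholds resemble the reservation prices of Weitzman \cite{Wei} and their amortized form in \cite{KWW}. Random starting times are standard in packet scheduling \cite{LMR}. Lemmas~\ref{lem:branch} and~\ref{lem:window} adapt the classical $1/n$ survival estimate for critical branching processes \cite{AN,Lyons}.

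\subsection{Outline}
Section~\ref{sec:bg} defines the model and collects the known results that we use. Section~\ref{sec:nr} builds the retransmission protocol, then proves the lower bound, and finally combines the two. Section~\ref{sec:sum} discusses consequences and open questions.

\section{Background}
\label{sec:bg}
\subsection{Notation and model description}
The model has the following parts.
\begin{enumerate}
\item A \emph{network}, which is a finite directed multigraph with a sender $s$ and a receiver $r\ne s$. Nodes have unlimited memory. In each time slot a link $e$ can carry one symbol of a finite alphabet $\mathcal A$, where $|\mathcal A|\ge2$. The transmission succeeds with probability $q_e$, independently over links and slots. A symbol received in slot $t$ can be used from slot $t+1$.
\item A \emph{packet source}. The numbers of packets that arrive at $s$ at the start of the slots are i.i.d., with mean $\lambda>0$ and variance at most $\lambda$. Bernoulli and Poisson arrivals are examples. We call $\lambda$ the \emph{rate}. Packet contents are independent uniform symbols of $\mathcal A$. Arrivals, contents and erasures are independent.
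\item \emph{Feedback} with integer delay $d\ge0$. At the start of slot $t+d+1$, every node learns the outcomes of slot $t$ on all links.
\item Free \emph{control information}. The nodes know the network and share a source of randomness. A transmission may carry a header of any length. Headers, and decisions on whether to transmit, do not depend on packet contents.
\item A \emph{protocol} of one of two kinds.
\begin{itemize}
\item \emph{Coding:} A node may send any function of what it knows.
\item \emph{Retransmission:} A node sends either a blank or an unmodified packet that it holds, chosen without regard to contents. It may keep any number of packets and copy them onto any number of links.
\end{itemize}
\end{enumerate}

A packet is \emph{delivered} once the receiver's knowledge determines it. Let $N(t)$ be the number of packets that have arrived by slot $t$ and were not delivered before slot $t$. In accordance with Little's law, the \emph{average delay} is
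\[
\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t=1}^T\E N(t).
\]
It is at least $1$.

A \emph{transmission} is a pair of a link and a slot. A \emph{journey} from $v$ is a sequence of successful transmissions, in strictly increasing order of time, whose links form a walk from $v$ to $r$. Journeys are \emph{disjoint} if they share no transmission. We write $\log$ for the binary logarithm.

\subsection{Prior work}
\subsubsection{A single link}
In \cite{SE,RBY} the network is one link and $d=0$. The coded protocol serves its queue in bulks of at most $K$ packets. Lemma~3 of \cite{RBY} couples this protocol, over an infinite field, with retransmission, and shows that the two agree whenever a bulk is completed. In a network, a relay must choose which packet to forward before it knows which of its transmissions will be useful. We therefore need a different argument, although we keep the bulk service structure.

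\subsubsection{Standard tools}
We use three published results.

The BK inequality \cite{BK} concerns increasing events $\mathcal E$ and $\mathcal F$ that depend on finitely many independent bits. The probability that both occur, certified by disjoint sets of bits, is at most $\Pr\{\mathcal E\}\Pr\{\mathcal F\}$.

Kingman's bound \cite{King} concerns a random walk from $0$ whose i.i.d.\ steps have mean $-\mu<0$ and variance $\sigma^2$. Its expected supremum is at most $\sigma^2/(2\mu)$.

Finally, suppose that an acyclic network with $h$ lossless links has $K$ link-disjoint paths from $s$ to $r$. Then random linear network coding over a finite field $\mathbb F$ delivers $K$ packets with probability at least $(1-1/|\mathbb F|)^h$ \cite{Ho}.

\section{New results}
\label{sec:nr}
We build the retransmission protocol in four stages. A good code implies that there are many disjoint journeys. These journeys yield a rule that moves one packet quickly and uses each link rarely. We then modify the rule so that it needs feedback only once in $a$ steps. Last, we run many copies of it together.

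\subsection{What a code reveals about the network}
Until the end of Section~\ref{sec:many}, assume that some coding protocol has average delay at most $D$ at rate $\lambda$. Put $\theta=\lceil2D\rceil$. Let $F$ be the largest number of disjoint journeys from $s$ within $\theta$ consecutive slots, and let $k=\E F$.

\begin{lemma}
\label{lem:cut}
We have $k\ge\max\{\lambda\theta/2,\,1/2\}$. This holds even if the coding protocol knows all arrival times and link outcomes in advance.
\end{lemma}
\begin{proof}
Take a window of $\theta$ slots ending at $t$. Condition on all arrival times, outcomes and shared randomness, and on the contents of the packets that arrive outside the window. By Menger's theorem, some $F$ successful transmissions meet every journey from $s$ in the window.

Consider the successful transmissions that end in $r$, or from which $r$ can later be reached in the window while avoiding this cut. Such a transmission either lies in the cut or has a tail other than $s$. In the second case, all earlier receptions of its tail in the window are of the same kind. By induction on time, the receiver's view is a function of the $F$ cut symbols.

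A view that determines $j$ of the window's packets has probability at most $|\mathcal A|^{-j}$. The entropy of the view is at most $F\log|\mathcal A|$, so on average at most $F$ of these packets are delivered in the window. Hence $\E N(t)\ge\lambda\theta-k$. This gives $k\ge\lambda(\theta-D)\ge\lambda\theta/2$.

The same argument shows that a packet cannot be delivered before a journey from $s$ has occurred since its arrival. Hence $\E N(t)\ge\lambda\theta\Pr\{F=0\}$, and so $\Pr\{F=0\}\le D/\theta\le1/2$.
\end{proof}

\subsection{One packet with immediate feedback}
We now follow a single packet. Its state is the set $S\ni s$ of nodes that hold it. In one \emph{step}, we select some links with tails in $S$, transmit once on each, and add the heads of the successful links to $S$. Each use of a link $e$ has a price $c_e$.

\begin{lemma}
\label{lem:rule}
Let $c_e\ge0$ and $\sum_ec_e=k/2$. There are random sets of nodes $R_\tau\ni r$ and a randomized rule for selecting links with the following property. Define
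\begin{equation}
\label{eq:psi}
\Psi(S)=\sum_{\tau=0}^{\theta-1}\Pr\{S\cap R_\tau=\emptyset\}.
\end{equation}
From any set $S$ with $s\in S$ and $r\notin S$, one step has expected price at most $1/5$ and lowers $\Psi$ by at least $3/25$ in expectation.
\end{lemma}
\begin{proof}
We work in an imaginary window of $\theta$ slots, independent of the real network. Number its slots backwards, so that $\tau=\theta$ comes first and $\tau=1$ comes last. As a function of its outcomes, fix $F$ disjoint \emph{reference} journeys from $s$.

\emph{Thresholds.} Give each transmission $(e,\tau)$ an independent uniform label in $(\tau-1,\tau)$. Labels decrease along every journey. Given thresholds $\sigma_e\in[0,\theta]$, call $(e,\tau)$ \emph{barred} if its label is below $\sigma_e$, and \emph{open} otherwise. A journey is open if all its transmissions are open. A reference journey that is not open is \emph{charged} to the link of its last barred transmission.

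Raise all thresholds together from $0$ to $\theta$. Freeze $\sigma_e$ as soon as the expected number of journeys charged to $e$ reaches $c_e$. A newly barred transmission has a larger label than all those barred before, so existing charges never move. The expected charges thus grow continuously. At the end, the expected charge to $e$ is at most $c_e$, with equality if $\sigma_e<\theta$.

Let $R_\tau$ consist of $r$ and all nodes from which there is an open journey within the slots $\tau,\dots,1$. On average at least $k/2\ge1/4$ reference journeys are open. Put $h=\Pr\{s\in R_\theta\}$. We apply the BK inequality to the bits that record success and openness. It shows that there are $j$ disjoint open journeys from $s$ with probability at most $h^j$. Thus $\sum_{j\ge1}h^j\ge1/4$, and $h\ge1/5$.

\emph{The rule.} Given $S$, let $\ell$ be the least $\tau$ for which $\Pr\{S\cap R_\tau\ne\emptyset\}\ge1/5$. Then $1\le\ell\le\theta$. Let $A$ be the set of links with tail in $S$ and $\sigma_e<\ell$.

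An \emph{$A$-journey} is a journey that starts on a link of $A$ in a slot $\tau\le\ell$, and whose transmissions after the first are open. Let $M$ be the largest number of disjoint $A$-journeys, and put $\mu=\E M$. Then
\begin{equation}
\label{eq:mu}
\mu\ge\frac15\qquad\text{and}\qquad\mu\ge\sum_{e\in A}c_e.
\end{equation}
The first bound holds because every open journey from $S$ within the slots $\ell,\dots,1$ is an $A$-journey. For the second, take the reference journeys charged to links of $A$. Their final parts, starting from the last barred transmission, are disjoint $A$-journeys.

The rule selects each link of $A$ independently with probability $p=1/(5\mu)$. By (\ref{eq:mu}), $p\le1$ and the expected price is at most $1/5$.

\emph{A switching argument.} Let $\mathcal E$ be the event $S\cap R_{\ell-1}\ne\emptyset$, so that $\Pr\{\mathcal E\}<1/5$. Suppose that $\mathcal E$ occurs and that there are $j+1$ disjoint $A$-journeys. Follow an open journey that certifies $\mathcal E$. If it shares a transmission with one of the $A$-journeys, switch to that $A$-journey at the first such transmission. The result still certifies $\mathcal E$, and it is disjoint from $j$ of the $A$-journeys. By the BK inequality,
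\[
\Pr\{M\ge j+1,\ \mathcal E\}\le\tfrac15\Pr\{M\ge j\}.
\]
Define $W=1$ on $\mathcal E$, and $W=M$ otherwise. Then $W\le M$, and summing over $j\ge1$ gives $\E W\ge4\mu/5$. The BK inequality also gives
\[
\E\binom W2\le\E\binom M2=\sum_{i,j\ge1}\Pr\{M\ge i+j\}\le\mu^2 .
\]

\emph{The decrease of $\Psi$.} Let $W_\tau=0$ if $S$ meets $R_{\tau-1}$. Otherwise, let $W_\tau$ count the links of $A$ that succeed in the imaginary slot $\tau$ and have their heads in $R_{\tau-1}$.

We claim that $\sum_\tau W_\tau\ge W$. Outside $\mathcal E$, the first transmissions of $M$ disjoint $A$-journeys are all counted. On $\mathcal E$, take the least $\tau$ for which $S$ meets $R_\tau$. An open journey from $S$ starts in that slot, and its first transmission is counted.

The outcomes in the imaginary slot $\tau$ have the same law as those of the real step, and both are independent of $R_{\tau-1}$. The expected decrease of $\Psi$ is therefore
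\begin{align*}
\sum_{\tau=1}^{\theta}\E\big[1-(1-p)^{W_\tau}\big]&\ge\E\big[1-(1-p)^W\big]\\
&\ge p\,\E W-p^2\,\E\binom W2\ge\frac3{25}.\qedhere
\end{align*}
\end{proof}

\subsection{One packet with infrequent feedback}
Fix an integer $a$ with $1\le a\le D$, and put
\begin{equation}
\label{eq:par}
\begin{gathered}
J=a+3,\qquad\beta=1/(2a+4),\\
B=\lceil d/a+300\,a\ln\theta\rceil .
\end{gathered}
\end{equation}
Note that $\beta B\ge50\ln\theta$ and $\theta\ge2$. We imitate $a$ steps of the rule without any feedback. Each copy of the packet will carry its own guess of what has happened elsewhere.

Consider $a$ steps of the rule from a set $S_0=S$. Let $A_t$ be the links selected in step $t$, with $A_t=\emptyset$ once $r$ holds the packet. Let $S_t$ be the set after step $t$. A \emph{history} $h_t$ lists $A_1,\dots,A_{t+1}$ and the outcomes of steps $1,\dots,t$.

Fix an order of the links. In a history, a node $w\in S_t\setminus S_{t-1}$ is \emph{entered} by the first successful link of $A_t$ with head $w$. The tail of this link is the \emph{predecessor} of $w$ in step $t$. A node of $S_{t-1}$ is its own predecessor.

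A \emph{token} of generation $t$ is a pair $(v,h_t)$ with $v\in S_t$. It is located at $v$. A \emph{forest} starts with one root token $(v,h_0)$ at each $v\in S$, with independently drawn histories $h_0$. In step $t+1$, each token $(v,h_t)$ has the following independent \emph{chances} to produce a child.
\begin{itemize}
\item Node $v$ draws $h_{t+1}$ from its law given $h_t$, and creates the token $(v,h_{t+1})$.
\item For each link $e\in A_{t+1}$ with tail $v$, the token issues a \emph{request}. This is one transmission of the packet on $e$, reserved for this token. If it succeeds, the head $w$ draws $h_{t+1}$ from its law given $h_t$ and given that $e$ succeeds in step $t+1$. It creates the token $(w,h_{t+1})$ if, in this history, $e$ enters $w$ in step $t+1$.
\end{itemize}
The token can travel in the header, so no feedback is needed. For now we allow a link to serve any number of requests in one step.

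The expected number of children $(w,h_{t+1})$ of $(v,h_t)$ is $\Pr\{h_{t+1}\mid h_t\}$ if $v$ is the predecessor of $w$, and zero otherwise. Predecessors are unique. By induction, the expected number of tokens $(w,h_t)$ in a forest is $\Pr\{h_t\}$ for each $w\in S_t$.

A \emph{marking} fixes a generation $t\le a$ and picks at most one node of $S_t$ for each history $h_t$. A token $(v,h_t)$ is \emph{marked} if $v$ is the node picked for $h_t$. The expected number of marked tokens in a forest is the probability that a node is picked. Likewise, the expected number of marked descendants of a given token is a conditional probability. \emph{Both are at most $1$.}

For example, we can mark the tail of $e$ whenever $e\in A_{t+1}$. The marked tokens then correspond to the requests on $e$ in step $t+1$. Thus a forest uses each link as often as the rule does, in expectation.

\begin{lemma}
\label{lem:branch}
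For any marking, the number $Y$ of marked tokens in a forest satisfies
\begin{equation}
\label{eq:branch}
\Pr\{Y>0\}\ge\E Y/J,\qquad\E e^{\beta Y}\le e^{2\beta\,\E Y}.
\end{equation}
The second bound also holds for the number of marked tokens that stem from one root, or from one chance of a given token.
\end{lemma}
\begin{proof}
Let $\varphi(z)=e^z-1$ and fix a real $z$. Say that a count $Y$ has \emph{coefficient} $\psi$ if $\E e^{zY}\le1+\psi\,\E Y$. A count with values in $\{0,1\}$ has coefficient $\varphi(z)$. Mixtures of counts with coefficient $\psi$ have coefficient $\psi$.

Suppose that $Y$ is a sum of independent counts with coefficient $\psi$, and that $\E Y\le1$. By convexity,
\[
\E e^{zY}\le e^{\psi\,\E Y}\le1+\varphi(\psi)\,\E Y .
\]
Apply this once for each generation, and once more to sum over the roots. Every count in the lemma then has as a coefficient the $j$-th iterate $\varphi^{(j)}(z)$, for some $j\le a+2$.

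For $x\ge0$ we have $\varphi(-x)\le-x/(1+x)$. Hence $\varphi^{(j)}(-1)\le-1/(j+1)\le-1/J$. The first bound follows from $\Pr\{Y>0\}\ge1-\E e^{-Y}$.

For $0<x\le1$ we have $\varphi(x)\le x+x^2$, and so $1/\varphi(x)\ge1/x-1$. Hence $\varphi^{(j)}(\beta)\le2\beta$ for $j\le a+2$. This gives the second bound.
\end{proof}

A \emph{round} from $S$ runs $J$ independent forests in parallel for $a$ steps. A request is \emph{crowded} if these forests together issue more than $B/2$ requests on its link in its step. A token of generation $a$ is \emph{clean} if no request on its ancestral line is crowded. The round ends in the set $S'$ of nodes that have a clean token. Note that $S'\supseteq S$.

A \emph{carrier} draws a price vector at random. It then starts from $\{s\}$ and repeats rounds, using the rule for these prices, until its set contains $r$.

\begin{lemma}
\label{lem:carrier}
The law of the prices can be chosen so that a carrier uses at most $75\theta/a$ rounds in expectation, and issues at most $75a\theta/k$ requests in expectation on each link.
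\end{lemma}
\begin{proof}
Fix prices as in Lemma~\ref{lem:rule}. We first show that, for every set $R$ disjoint from $S$,
\begin{equation}
\label{eq:cover}
\Pr\{S'\cap R\ne\emptyset\}\ge\rho/4,\quad\text{where }\rho=\Pr\{S_a\cap R\ne\emptyset\}.
\end{equation}
In generation $a$, mark the first node of $S_a\cap R$ in some fixed order. By Lemma~\ref{lem:branch}, the round has a marked token with probability at least $1-(1-\rho/J)^J\ge\rho/2$.

Now condition on the existence of one specific ancestral line, including its links and histories. This affects only the root and the chances on that line. Consider a request on the line, and let $Y$ be the number of requests on the same link in the same step. Then $Y-1$ is a sum of independent contributions. They come from the other chances of at most $a-1$ earlier tokens of the line, from the other roots of its forest, and from the other $J-1$ forests.

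Each of these at most $2a+2$ groups contributes at most $1$ in expectation. By Lemma~\ref{lem:branch}, $\E e^{\beta Y}\le e^{\beta(4a+5)}\le e^2$. The request is therefore crowded with conditional probability at most $e^{2-\beta B/2}\le e^2\theta^{-25}$. The expected number of marked tokens that are not clean is at most $J\rho\cdot ae^2\theta^{-25}\le\rho/4$. This proves (\ref{eq:cover}).

By (\ref{eq:psi}) and (\ref{eq:cover}), a round lowers $\Psi$, in expectation, by at least a quarter of what $a$ steps of the rule do. Let $u$ be the expected number of those $a$ steps that begin before $r$ holds the packet. By Lemma~\ref{lem:rule}, the round lowers $\Psi$ by at least $3u/100$ and costs at most $Ju/5$, both in expectation. Since $0\le\Psi\le\theta$ and $J\le4a$, the expected price of all rounds together is at most $27a\theta$.

The expected number of rounds with $u\ge a/2$ is at most $200\theta/(3a)$. If $u<a/2$, the rule reaches $r$ within $a$ steps with probability at least $1/2$. By (\ref{eq:cover}), the round is then the last one with probability at least $1/8$. So there are at most $8$ such rounds in expectation, and at most $75\theta/a$ rounds in all.

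Each price vector gives a vector of expected request counts. Suppose that the convex hull of these vectors missed the open convex set where all coordinates are below $75a\theta/k$. A separating hyperplane would give prices $c_e\ge0$, with sum $k/2$, under which every vector in the hull costs at least $37a\theta$. This contradicts the bound $27a\theta$. Hence some mixture of price vectors has the required properties.
\end{proof}

\subsection{Many packets}
\label{sec:many}
We return to real links, which carry one packet per slot. Put
\[
H=\lceil300\theta/a\rceil,\qquad G=2aH,\qquad K=\lceil kB/(4a)\rceil .
\]
Then $600\theta\le G\le602\theta$. A \emph{frame} consists of $B$ slots, and an \emph{epoch} of $2G$ frames.

\begin{lemma}
\label{lem:epoch}
With feedback delay $d$, retransmission can serve a bulk of up to $K$ packets in one epoch so that each is delivered with probability at least $1/2$. At the end of the epoch, the sender knows which packets were delivered.
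\end{lemma}
\begin{proof}
We run $K$ carriers, whose starting frames are independent and uniform in $\{1,\dots,G\}$. Each packet gets its own carrier, and the remaining carriers carry blanks. A round takes $2a$ frames: one frame for each step, followed by $a$ idle frames. The idle frames last $aB\ge d$ slots, so all nodes know the outcomes of a round before the next one starts. A carrier is stopped after at most $H$ rounds, that is, $G$ frames.

In each frame, a node collects the requests of the tokens that it actually has. If at most $B$ of them concern a link $e$, it gives each a separate slot on $e$. Otherwise it sends nothing on $e$. A served request carries the carrier's packet if the node holds it, and a blank if not. The header identifies the token.

For a request that is not served, we define the outcome by a fresh shared random bit with success probability $q_e$. The tokens that descend from such a request are fictitious, and their requests are treated in the same way. All random choices use the shared randomness. Once the feedback has arrived, every node can thus reconstruct all tokens, real or fictitious, and compute the set $S'$. The nodes of $S'$ create the roots of the next round.

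Slots are assigned before the frame begins, and distinct requests receive distinct transmissions or distinct bits. Given the past, the outcomes of all requests in a frame are therefore independent and have the correct probabilities. It follows that the $K$ carriers, with their fictitious tokens included, are independent copies of the carrier of Lemma~\ref{lem:carrier}, stopped after $H$ rounds.

Fix one carrier. By Markov's inequality, it reaches $r$ with probability at least $3/4$. In that case, trace clean ancestral lines back from $r$, round by round. This gives a chain of at most $G$ successful requests from $s$ to $r$, none of them crowded, and the chain depends only on this carrier. Suppose that the other carriers issue at most $B/2$ requests on the same link in the same frame as each of these requests. Then the whole chain is served, by induction along it, and the packet is delivered.

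Fix a link and a frame, and let $Y$ be the number of requests of one other carrier. Its starting frame is uniform, so
\[
\E Y\le\frac{75a\theta}{kG}\le\frac a{8k}.
\]
Condition on its starting frame, its prices and the set from which its current round began. Then $Y$ comes from $J$ independent forests and has some conditional mean $y\le J$. By (\ref{eq:branch}), the conditional mean of $e^{\beta Y}$ is at most $e^{2\beta y}$. This is at most $1+5\beta y$, because $2\beta y\le4/3$. Hence $\E e^{\beta Y}\le e^{5\beta\,\E Y}$.

The $K-1$ other carriers have total mean at most $B/32$. They exceed $B/2$ with probability at most
\[
e^{-\beta B/2+5\beta B/32}\le e^{-\beta B/4}\le\theta^{-12.5}.
\]
They are independent of the chain, and $G\theta^{-12.5}\le1/4$. A union bound completes the proof.
\end{proof}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that, on some network, a coding protocol has average delay at most $D$ at rate $\lambda$. Let $d\ge0$ and $1\le a\le D$ be integers. Then there is a retransmission protocol with feedback delay $d$ whose average delay, for every packet source of rate at most $\lambda/(Ca)$, is at most
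\begin{equation}
\label{eq:upper}
CD\left(\frac da+a\log2D\right).
\end{equation}
\end{theorem}
\begin{proof}
In each epoch, serve a bulk of $\min\{Q,K\}$ packets by Lemma~\ref{lem:epoch}, where $Q$ is the number of undelivered packets at the start of the epoch. Packets that are not delivered stay in the sender's queue.

Let $X$ be the number of arrivals in an epoch, and let $\alpha=\E X$. Then $\E X^2\le\alpha+\alpha^2$. An epoch has at most $1204\theta B$ slots, and $K\ge\lambda\theta B/(8a)$ by Lemma~\ref{lem:cut}. If $C$ is large enough, we therefore have $\alpha\le K/8$.

The next queue length is $Q'=Q+X-Y$, where $0\le Y\le Q$ and $\E[Y\mid Q]\ge\min\{Q,K\}/2$. Put $b=\max\{1,8\alpha\}$, so that $b\le K$. Since $Y^2\le QY$,
\begin{align*}
\E[Q'^2-Q^2\mid Q]&\le\alpha+\alpha^2+Q\big(2\alpha-\tfrac12\min\{Q,K\}\big)\\
&\le\alpha+17\alpha^2-\tfrac b4\,Q\,\mathbf 1\{Q\ge b\}.
\end{align*}
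Here we used that $Q<b$ implies $Q\le8\alpha$. Sum this inequality over the epochs. The long-run average of $\E Q$ is at most $8\alpha+4(\alpha+17\alpha^2)/b\le21\alpha$.

Throughout an epoch, $N(t)\le Q+X$. The average delay is thus at most the length of $22$ epochs. By (\ref{eq:par}), this is at most (\ref{eq:upper}) for large $C$.
\end{proof}

\subsection{A network on which coding wins}
We use a butterfly with layers $0,\dots,L$, each a copy of $\{1,\dots,m\}^L$. A node in layer $j-1$ has a link to each of the $m$ nodes in layer $j$ that agree with it outside coordinate $j$. These links succeed with probability
\[
q=\frac1{4(d+1)} .
\]
There is at most one path between any two nodes of the butterfly. The sender has $m$ lossless links to each node of layer $0$. Each node of layer $L$ has $m$ lossless links to the receiver. Let $\Lambda=qm^{L+1}$, the expected number of successes per slot between two consecutive layers.

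\begin{lemma}
\label{lem:code}
Fix $L$ and $d$. If $m$ and the field $\mathbb F=\mathcal A$ are large enough, then random linear coding with feedback delay $d$ has average delay at most $L+3$ for Poisson arrivals of rate $\Lambda/8$.
\end{lemma}
\begin{proof}
In each slot the sender launches a bulk of up to $K'=\lfloor\Lambda/4\rfloor$ packets, padded with zeros. The bulk advances one hop per slot, and every node sends random linear combinations of what it has received for that bulk. Different bulks use different transmissions.

Consider the transmissions of one bulk, and put $\eta=1/(4L)$. Suppose that each set of $m$ butterfly links entering a node, or leaving a node, has between $(1-\eta)mq$ and $(1+\eta)mq$ successes. By the Chernoff bound, this fails with probability at most $4(L+1)m^Le^{-\eta^2mq/3}$.

Send a flow of $mq/4$ into each node of layer $0$. At every node of layers $0,\dots,L-1$, split the flow equally among the successful outgoing links. Each butterfly link then carries at most $\frac14\big(\frac{1+\eta}{1-\eta}\big)^L<1$, and the lossless links have enough capacity too. So there are $K'$ link-disjoint paths from $s$ to $r$.

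Call a bulk \emph{lost} if its transfer matrix has rank below $K'$. Losses are i.i.d., with some probability $\pi$. By \cite{Ho}, we can choose $\mathbb F$ so that $K'^2\pi\to0$ as $m\to\infty$. The packets of a lost bulk rejoin the queue $L+2+d$ slots after its launch.

The queue is dominated by a reflected random walk with drift $\Lambda/8-K'(1-\pi)$ and step variance at most $\Lambda/8+K'^2\pi$. By Kingman's bound, its mean is $O(1)$ as $m\to\infty$. A launch takes $L+2$ slots, and lost bulks contribute $o(1)$ to $\E N(t)$. The average delay is therefore at most $L+2+o(1)$.
\end{proof}

The next lemma shows that few uncoded packets can cross many layers without help from feedback.

\begin{lemma}
\label{lem:window}
Fix $n\ge1$, layers $j_0\ge1$ and $j_0+n\le L$, and a window of at most $d+1$ consecutive slots. Under any retransmission protocol, consider the packets whose first receptions in layer $j_0$ and in layer $j_0+n$ both occur in the window. Their expected number is at most $8\Delta/n$, where $\Delta=(d+1)\Lambda$.
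\end{lemma}
\begin{proof}
A \emph{copy} is a pair $(u,i)$ such that node $u$, in one of the layers $j_0,\dots,j_0+n$, first receives packet $i$ during the window. Each layer has at most $\Delta$ copies in expectation. A copy $(u',i)$ is a \emph{child} of a copy $(u,i)$ if $u'$ first received $i$ from $u$, with ties broken in a fixed order. A copy \emph{survives} if it, or one of its descendants, lies in layer $j_0+n$. Every packet counted in the lemma has a surviving copy in layer $j_0$.

The links on paths from $u$ to layer $j_0+n$ form a tree. Let $\mathcal G_u$ be generated by all randomness except the outcomes on this tree during the window. Whether $(u,i)$ is a copy is $\mathcal G_u$-measurable. Define
\[
x(u,i)=\Pr\{(u,i)\text{ is a surviving copy}\mid\mathcal G_u\}.
\]
For $0\le j\le n$, let $w_j$ and $z_j$ be the expectations of $\sum x(u,i)$ and $\sum x(u,i)^2$, summed over all packets $i$ and all $u$ in layer $j_0+j$. By the Cauchy--Schwarz inequality,
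\begin{equation}
\label{eq:wz}
w_j^2/\Delta\le z_j\le w_j\le\Delta .
\end{equation}
We must bound $w_0$.

Fix $(u,i)$ with $u$ before layer $j_0+n$. For a link $e=(u,u')$, let $I_e$ indicate that $(u,i)$ is a copy with child $(u',i)$. Let $y_e$ be the probability, given $\mathcal G_u$, that this child exists and survives.

No feedback about the window arrives during the window. So, within the window, an outcome can influence only the nodes that are reachable from the head of its link, whatever the headers contain. Paths in the butterfly are unique. Given $\mathcal G_u$, the event that defines $y_e$ therefore depends only on the outcomes on $e$ and on the tree of $u'$. These sets of links are disjoint for different $e$, and hence
\[
1-x(u,i)=\prod_e(1-y_e).
\]

The link $e$ succeeds during the window with probability at most $(d+1)q=1/4$. Also, $y_e=\E[I_e\,x(u',i)\mid\mathcal G_u]$. It follows that $y_e\le1/4$ and, by the Cauchy--Schwarz inequality,
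\[
y_e^2\le\tfrac14\,\E[I_e\,x(u',i)^2\mid\mathcal G_u].
\]
Take logarithms of the product. We have $-\ln(1-x)\ge x+x^2/2$, and $-\ln(1-y)\le y+y^2$ for $0\le y\le1/4$. Thus
\[
x(u,i)+\tfrac12x(u,i)^2\le\sum_e(y_e+y_e^2).
\]
Each copy has at most one parent. Summing over a layer and taking expectations gives
\[
w_j+z_j/2\le w_{j+1}+z_{j+1}/4 .
\]

Put $v_j=w_j+z_j/4$. By (\ref{eq:wz}), $v_j\le5\Delta/4$ and
\[
v_{j+1}\ge v_j+z_j/4\ge v_j+\frac{4v_j^2}{25\Delta}.
\]
If $v_0>0$, this implies $1/v_j-1/v_{j+1}\ge2/(15\Delta)$ for all $j<n$. Therefore $w_0\le v_0\le8\Delta/n$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every integer $d\ge0$ and every $D\ge1/c$, there are a network, an alphabet and a rate $\lambda$ such that, with feedback delay $d$,
\begin{enumerate}
\item random linear coding has average delay at most $D$ for Poisson arrivals of rate $\lambda$, and
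\item for every real $a$ with $1\le a\le cD$, every retransmission protocol has average delay at least $cdD/a$ at rate $\lambda/a$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $c=1/2000$, $L=\lfloor D\rfloor-3$ and $\lambda=\Lambda/8$. The first claim is Lemma~\ref{lem:code}.

For the second, let $n=\lceil256a\rceil$. Divide the hops between layers $1$ and $L$ into $b=\lfloor(L-1)/n\rfloor$ blocks of $n$ consecutive hops, ignoring any remainder. Then $b\ge D/(300a)$. Call a packet \emph{fast} in a block if its first receptions in the two end layers of the block are at most $d/2$ slots apart.

Consider the $T+d$ windows of $d+1$ slots that meet $\{1,\dots,T\}$, truncated to positive slots. A fast packet that crosses the block by slot $T$ is counted by Lemma~\ref{lem:window} in at least $(d+1)/2$ of them. So the expected number of such packets is at most
\[
\frac{16\Lambda(T+d)}n\le\frac{\lambda(T+d)}{2a}.
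\]

If the average delay is finite, then $\E N(T+1)$ is bounded along some sequence $T\to\infty$. Along this sequence, $\lambda T/a-O(1)$ packets are delivered by slot $T$ in expectation. In each block, at least $\lambda T/(2a)-O(1)$ of them, in expectation, spend more than $d/2$ slots. The sum $\sum_{t\le T}N(t)$ includes all these waiting times. Hence the average delay is at least $bd/4\ge cdD/a$.
\end{proof}

\subsection{The square-root law}
Consider all networks and rates $\lambda$ for which coding with feedback delay $d$ attains average delay at most $D$. Let $\Gamma(d,D)$ be the infimum of the factors $g\ge1$ such that, in every such case, retransmission with feedback delay $d$ attains average delay at most $gD$ at all rates up to $\lambda/g$.

\begin{corollary}
\label{cor:sqrt}
There are absolute constants $c',C'>0$ such that, for $D\ge1$ and $0\le d\le D^2$,
\[
c'\sqrt d\le\Gamma(d,D)\le C'\big(\sqrt{d\log2D}+\log2D\big).
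\]
Moreover, if $C\le g\le\min\{cD,\sqrt{d/\log2D}\}$, then the worst case, over the same networks, of the optimal retransmission delay at rate $\lambda/g$ is $\Theta(dD/g)$.
\end{corollary}
\begin{proof}
For the upper bound on $\Gamma$, apply Theorem~\ref{thm:upper} with $a=\max\{1,\lfloor\sqrt{d/\log2D}\rfloor\}$, which is at most $D$.

For the lower bound, let $g$ be an admissible factor. If $g>cD$, then $g>c\sqrt d$. Otherwise Theorem~\ref{thm:lower} gives $gD\ge cdD/g$, so $g\ge\sqrt{cd}$.

For the last claim, apply Theorem~\ref{thm:upper} with $a=\lfloor g/C\rfloor$, taking $C\ge1$. The term $d/a$ then dominates (\ref{eq:upper}). The matching lower bound is Theorem~\ref{thm:lower} with $a=g$.
\end{proof}

\subsubsection*{Observations}
\begin{itemize}
\item If $d$ is of the same order as $D$, as it is when feedback travels back through the network, the worst-case advantage of coding is $\sqrt D$ up to a factor $O(\sqrt{\log2D})$.
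\item If $d=O(\log2D)$, take $a=1$. Retransmission then gives up a constant factor in rate and a factor $O(\log2D)$ in delay. The number of nodes and the success probabilities do not enter these bounds.
\item Immediate hop-by-hop acknowledgements do not remove the lower bound, provided that they report only the outcome on their own link. Replace each butterfly link by a lossless link to a private relay, followed by the lossy link. Only that relay learns the outcome early, so the independence used in Lemma~\ref{lem:window} still holds. The delay of the code at most doubles.
\end{itemize}

\section{Consequences/Implications}
\label{sec:sum}
The suggestion in \cite{RBY} that coding saves round trips has a quantitative form for networks. Let coding attain delay $D$, and let retransmission operate at a fraction of order $1/a$ of its rate, with $1\le a\le cD$. On every network, $O(D/a)$ waits for feedback per packet are enough in expectation. On some networks, a total wait of $\Omega(D/a)$ feedback delays is unavoidable.

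The reason is that about $a$ copies of a packet survive about $a$ hops without supervision. A rate loss of $a$ thus limits the feedback cost in delay to a factor $d/a$. The two losses balance at $a=\sqrt d$.

The following questions remain open.
\begin{itemize}
\item We do not know whether the logarithms in Corollary~\ref{cor:sqrt} are needed. They come from contention between requests.
\item For $a$ larger than $\sqrt{d/\log2D}$, the term $a\log2D$ dominates (\ref{eq:upper}), and our bounds on the tradeoff between rate and delay do not match.
\item Theorem~\ref{thm:upper} assumes global feedback, free headers and unlimited computation. We have not determined how far these can be reduced.
\item Our proofs require independent memoryless links and reliable feedback, and our delay measure allows delivery out of order. Bursty erasures, lossy feedback and in-order delivery call for further work.
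\end{itemize}

\end{document}
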